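\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of Global Convergence for Mean-Field Adherence Dynamics in Vehicle Rebalancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a human-driven fleet, adherence to rebalancing recommendations depends on how often drivers have obtained passengers. Brar, Su, Kaur, and Zardini describe this feedback by a deterministic mean-field recursion. Their main theorem gives global convergence to a unique equilibrium when demand is i.i.d.\ Poisson, baseline participation $p$ is positive, and the recommendation intensity is a constant $u\in[p,1]$. We give a shorter proof under the same hypotheses. The adherence error multiplied by the pseudo-count moves in steps of size at most one, directed against its own sign. This product therefore stays bounded, while the pseudo-count grows linearly. The argument needs no infinite series and no proof by contradiction, and it yields an explicit $O(1/t)$ error bound. In the same regime, we also prove without differentiation that steady-state throughput is strictly increasing in $u$. This removes the side conditions from the original frontier and optimal-control theorems.
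\end{abstract}

\section{Introduction}
Mobility-on-Demand platforms reposition idle vehicles so that supply is available where passengers request it \cite{zardini,pavone}. Human drivers can decline such recommendations, and recent models let their adherence change with experience \cite{aavr,policymap}. Brar, Su, Kaur, and Zardini \cite{source} reduce one such model to a recursion in two variables: population adherence, and a pseudo-count that measures accumulated experience. Their central result \cite[Thm.~III.3]{source} is global convergence under i.i.d.\ Poisson demand and a constant recommendation intensity $u$ that is at least the baseline participation $p>0$. Their steady-state control design rests on this theorem.

The proof in \cite{source} follows the pattern of stochastic approximation. It checks that the step sizes are square summable but not summable, and adds a tail sum to the squared error to obtain a monotone sequence. It then bounds the drift away from equilibrium and excludes a positive limiting error by contradiction.

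A second route comes from fixed-point theory, since the recursion is a mean-value iteration in the sense of Mann \cite{mann}. Franks and Marzec \cite{franks} proved convergence for every continuous self-map of a compact interval with step sizes $1/(t+1)$, and Rhoades \cite{rhoades} treated more general vanishing step sizes; see also \cite{borwein,sipos}. These results need no monotonicity, but citing them moves the work elsewhere. Written out, the standard argument first excludes persistent oscillation by studying crossings of a subinterval. It then uses divergence of the step-size sum to identify the limit.

Neither argument, as it stands, gives a rate, and the comparison with a $C/t$ curve in \cite{source} is numerical. A more direct device is known in other fields: if feedback keeps a cumulative error bounded, then the average error is $O(1/t)$. This is the stability argument for first-order sigma--delta quantization \cite{dd} and the source of the $O(1/t)$ rate in herding \cite{welling}, \cite[Prop.~1.1]{chen}. The sign condition involved is a scalar version of the one in Blackwell's approachability theorem \cite{blackwell}. We borrow this device. Our observation is that the adherence recursion takes exactly this form once its denominator is cleared.

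This paper makes three contributions, all for i.i.d.\ Poisson demand and constant $u$ with $0<p\le u\le1$. First, we prove the full convergence theorem of \cite{source} from one identity and one induction, with an explicit error bound. Second, we show that steady-state throughput is strictly increasing in $u$, without the two side conditions of \cite[Thm.~III.5]{source}. Finally, we express the best constant control under an adherence floor through a single scalar threshold. The proofs use only elementary analysis and invoke no result from the cited works.

Section~\ref{sec:model} recalls the model, Section~\ref{sec:theory} contains the proofs, and Section~\ref{sec:example} applies the results to the parameters simulated in \cite{source}.

\section{Model Formulation}\label{sec:model}
The model is that of \cite{source}. All results below concern its deterministic mean-field form.

\subsection{Participation and Allocation}
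There are $K$ drivers, and the demand in each epoch is distributed as $D\sim\mathrm{Poisson}(\lambda)$. An adherent driver participates with probability $u$, and a non-adherent driver with probability $p$. At participation level $q\in[0,1]$, the mean-field probability that an active driver obtains a passenger is
\begin{equation}\label{eq:h}
h(q):=\E\!\left[\min\!\left(1,\frac{D}{1+(K-1)q}\right)\right].
\end{equation}
This is $g(1+(K-1)q)$ in the notation of \cite{source}. As a function of the adherence level $x\in[0,1]$, the allocation probability is
\begin{equation}\label{eq:s}
s(x):=h\bigl(p+(u-p)x\bigr).
\end{equation}

\subsection{Mean-Field Recursion}
The state consists of the adherence $\bar x(t)$ and the pseudo-count $\bar n(t)$ of past participation. From $\bar x(0)\in[0,1]$ and $\bar n(0)>0$, it evolves for $t=0,1,\dots$ by
\begin{align}
\bar q(t)&=p+(u-p)\bar x(t),\label{eq:q}\\
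\bar n(t+1)&=\bar n(t)+\bar q(t),\label{eq:n}\\
\bar x(t+1)&=\bar x(t)+\gamma(t)\bigl(s(\bar x(t))-\bar x(t)\bigr),\label{eq:x}
\end{align}
with step size $\gamma(t):=\bar q(t)/(\bar n(t)+\bar q(t))$.

\subsection{Performance Metrics}
A constant control $u$ is assessed by its steady-state adherence and throughput,
\[
x^\infty(u):=\lim_{t\to\infty}\bar x(t),\qquad
\Gamma^\infty(u):=\lim_{t\to\infty}\bar q(t)\,s(\bar x(t)).
\]

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Standing Assumptions}
We work under exactly the hypotheses of \cite[Thm.~III.3]{source}.

\begin{assumption}\label{ass}
The parameters are constant in time, $K\ge1$ is an integer, $\lambda>0$, and $0<p\le u\le1$.
\end{assumption}

The integrand in \eqref{eq:h} takes values in $[0,1]$ and is continuous and nonincreasing in $q$. The function $h$ inherits these properties, continuity by bounded convergence. Since $u\ge p$, the map $s:[0,1]\to[0,1]$ is also continuous and nonincreasing.

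\subsection{Well-Posedness and Equilibrium}
The next two facts are routine. We prove them in the same way as \cite{source}, to keep the paper self-contained.

\begin{lemma}[Invariance]\label{lem:inv}
Under Assumption~\ref{ass}, the recursion is defined for all $t\ge0$, and
\[
\bar x(t)\in[0,1],\quad \bar q(t)\in[p,1],\quad \bar n(t)\ge\bar n(0)+pt.
\]
\end{lemma}

\begin{proof}
If $\bar x(t)\in[0,1]$ and $\bar n(t)>0$, then $\bar q(t)\in[p,1]$ and $\gamma(t)\in(0,1)$. Thus $\bar n(t+1)\ge\bar n(t)+p$, and $\bar x(t+1)$ lies between $\bar x(t)$ and $s(\bar x(t))$, hence in $[0,1]$. Induction gives the claim.
\end{proof}

\begin{lemma}[Unique equilibrium]\label{lem:eq}
Under Assumption~\ref{ass}, exactly one $x^\star\in[0,1]$ satisfies $s(x^\star)=x^\star$.
\end{lemma}

\begin{proof}
The function $s(x)-x$ is continuous, strictly decreasing, nonnegative at $0$, and nonpositive at $1$.
\end{proof}

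\subsection{Global Convergence for $u\ge p$}
We track the surplus of accumulated successes $\bar n(t)\bar x(t)$ over the amount $\bar n(t)x^\star$ that the equilibrium success rate would produce. The following statement is \cite[Thm.~III.3]{source} with the estimate \eqref{eq:rate} added.

\begin{theorem}[Global convergence with a rate]\label{thm:main}
Let Assumption~\ref{ass} hold, and let $x^\star$ be the unique fixed point of $s$. For all $\bar x(0)\in[0,1]$, $\bar n(0)>0$, and $t\ge0$,
\begin{equation}\label{eq:rate}
|\bar x(t)-x^\star|\le
\frac{\max\{1,\ \bar n(0)\,|\bar x(0)-x^\star|\}}{\bar n(0)+pt}.
\end{equation}
Moreover, $\bar x(t)\to x^\star$, $\bar n(t)\to\infty$, and $\gamma(t)\to0$.
\end{theorem}

\begin{proof}
Put $z(t):=\bar n(t)(\bar x(t)-x^\star)$. Subtract $x^\star=s(x^\star)$ from \eqref{eq:x} and multiply by $\bar n(t+1)=\bar n(t)+\bar q(t)$ to get
\begin{equation}\label{eq:z}
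z(t+1)=z(t)+\bar q(t)\bigl(s(\bar x(t))-s(x^\star)\bigr).
\end{equation}
Since $s$ is nonincreasing, one of the two summands is $\ge0$ and the other is $\le0$, so their sum lies between them. The second has absolute value at most $1$. Hence
\[
|z(t+1)|\le\max\{1,|z(t)|\},
\]
and by induction $|z(t)|\le\max\{1,|z(0)|\}$. Dividing by $\bar n(t)\ge\bar n(0)+pt$ gives \eqref{eq:rate}. The three limits follow because $p>0$ and $0<\gamma(t)\le1/\bar n(t)$.
\end{proof}

\begin{remark}[Sharpness]
For $u=p$, the map $s$ is constant, so \eqref{eq:z} gives $\bar x(t)-x^\star=z(0)/(\bar n(0)+pt)$. If also $|z(0)|\ge1$, then \eqref{eq:rate} is an equality for every $t$. The order $1/t$ therefore cannot be improved in general.
\end{remark}

The proof of the main theorem is now complete. The next two subsections simplify the control results that \cite{source} builds on it.

\subsection{The Steady-State Performance Frontier}
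Write $x^\star(u)$ for the equilibrium under control $u$, and let $q^\star(u):=p+(u-p)x^\star(u)\in[p,1]$. By Theorem~\ref{thm:main} and continuity of $h$, both metrics exist, and
\begin{equation}\label{eq:metrics}
\begin{aligned}
x^\infty(u)&=x^\star(u)=h(q^\star(u)),\\
\Gamma^\infty(u)&=q^\star(u)\,h(q^\star(u)).
\end{aligned}
\end{equation}
In \cite[Thm.~III.5]{source}, monotonicity of $\Gamma^\infty$ is obtained by implicit differentiation. That argument assumes a bound on $|g'|$ and that $1+(K-1)q^\star(u)$ is never an integer. Both conditions become unnecessary when the frontier is parametrized by participation.

\begin{theorem}[Monotone frontier]\label{thm:frontier}
Fix $K,\lambda,p$ as in Assumption~\ref{ass}. On $[p,1]$:
\begin{enumerate}
\item $x^\infty$ is continuous and nonincreasing, and it is strictly decreasing if $K\ge2$;
\item $\Gamma^\infty$ is continuous and strictly increasing.
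\end{enumerate}
In particular, if $K\ge2$ and $p<1$, no $u\in[p,1]$ maximizes both metrics.
\end{theorem}

\begin{proof}
We have $h>0$ because $\mathbb P(D\ge1)>0$. As $h$ is continuous and nonincreasing, the function
\[
U(q):=p+\frac{q-p}{h(q)},\qquad q\in[p,1],
\]
is continuous and strictly increasing, and so is its inverse. By \eqref{eq:metrics} and the definition of $q^\star$, we have $U(q^\star(u))=u$. Thus $q^\star$ is continuous and strictly increasing. By \eqref{eq:metrics}, it remains to examine the continuous functions $h(q)$ and $qh(q)$.

The first is nonincreasing. For $K\ge2$ it is strictly decreasing, because the integrand in \eqref{eq:h} is strictly decreasing on the event $\{D=1\}$, which has positive probability. The second is
\[
qh(q)=\E\!\left[\min\!\left(q,\frac{D}{K-1+1/q}\right)\right].
\]
On $\{D=0\}$ the minimum is zero. On $\{D\ge1\}$ both of its entries are strictly increasing in $q$. Hence $qh(q)$ is strictly increasing.
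\end{proof}

\subsection{Optimal Constant Control}

\begin{problem}[{\cite[Problem~III.1]{source}}]\label{prob}
Given a floor $\underline x\in(0,1)$, maximize $\Gamma^\infty(u)$ over those $u\in[p,1]$ for which $x^\infty(u)\ge\underline x$.
\end{problem}

The next result recovers \cite[Thm.~III.6]{source} without its derivative condition and gives a formula for the optimizer.

\begin{theorem}[Optimal intensity]\label{thm:opt}
Fix $K,\lambda,p$ as in Assumption~\ref{ass}. Problem~\ref{prob} is feasible if and only if $\underline x\le h(p)=x^\infty(p)$. In that case, set
\begin{equation}\label{eq:ustar}
\begin{aligned}
\hat q&:=\max\{q\in[p,1]:h(q)\ge\underline x\},\\
u^\star&:=\min\{1,\ p+(\hat q-p)/\underline x\}.
\end{aligned}
\end{equation}
Then:
\begin{enumerate}
\item the feasible set is $[p,u^\star]$, and $u^\star$ is the only optimizer;
\item $u^\star=1$ if and only if $\underline x\le x^\infty(1)$;
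\item if $u^\star<1$, then $x^\infty(u^\star)=\underline x$.
\end{enumerate}
\end{theorem}

\begin{proof}
The feasibility criterion holds because $x^\infty$ is nonincreasing and $q^\star(p)=p$. When it is met, $\hat q$ exists by continuity of $h$. The function $s(x)-x$ is strictly decreasing and vanishes at $x^\infty(u)$, so
\[
x^\infty(u)\ge\underline x
\iff s(\underline x)\ge\underline x
\iff p+(u-p)\underline x\le\hat q.
\]
The feasible set is therefore $[p,u^\star]$. This gives 2), and it gives 1) because $\Gamma^\infty$ is strictly increasing. If $u^\star<1$, then $x^\infty(u^\star)\ge\underline x$ while $x^\infty<\underline x$ on $(u^\star,1]$, so continuity gives 3).
\end{proof}

\begin{remark}[Computation]
By \eqref{eq:ustar}, one bisection on $h$ locates $u^\star$ to any tolerance. This replaces the two nested bisections of \cite[Algorithm~1]{source}.
\end{remark}

\section{Numerical Example}\label{sec:example}
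The simulations in \cite{source} use $K=100$, $p=0.3$, $\lambda=50$, $\bar x(0)=0.25$, and $\bar n(0)=4$. We evaluate our results at these values by direct calculation.

\subsection{Convergence rate}
Here $\bar n(0)|\bar x(0)-x^\star|\le3$, so Theorem~\ref{thm:main} gives
\[
|\bar x(t)-x^\star(u)|\le\frac{3}{4+0.3t}<\frac{10}{t}
\]
for all $u\in[0.3,1]$ and $t\ge1$. This proves an upper bound of the order used as a reference curve in \cite{source}. The steady states there are estimated by averaging the last $200$ of $1000$ iterates. The resulting error in adherence is at most $3/244<0.013$.

\subsection{Steady-state frontier}
The continuous function $1+99q^\star(u)$ equals $30.7$ at $u=0.3$. At $u=1$ it equals $30.7+69.3\,x^\infty(1)$, which exceeds $31$ because $x^\infty(1)\ge h(1)\ge(1-e^{-50})/100$. It therefore takes the integer value $31$, so these parameters violate a hypothesis of part 3 of \cite[Thm.~III.5]{source}. Theorems~\ref{thm:frontier} and~\ref{thm:opt} do apply, and they establish the trade-off seen in those simulations.

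\section{Conclusion}
For i.i.d.\ Poisson demand and constant control with $0<p\le u\le1$, the mean-field adherence recursion converges because its count-weighted error stays bounded. This gives a short proof of the main theorem of \cite{source}, together with an explicit $O(1/t)$ estimate. In the same regime, parametrizing equilibria by participation yields the frontier and the optimal constant control without side conditions.

The sign argument relies on $s$ being nonincreasing, and we make no claim for $u<p$ or for the finite stochastic system. A natural next step is to study the analogue of \eqref{eq:z} in that system, where sampling noise and closure error enter as additional terms.

\end{document}
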